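# Geometric ergodicity of Metropolis-adjusted implicit approximations to Langevin diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Metropolis–Hastings algorithm whose proposal is, with equal probabilities, a backward Euler step or a truncated forward Euler step of the Langevin diffusion on $\mathbb R^k$. The potential $H$ is $C^2$ and bounded below, $e^{-H}$ is integrable, and the backward step is defined by a global minimization. Suppose that $\Delta H\le C_\delta\exp(\delta|\nabla H|^2)$ for every $\delta>0$. Then, for every time-step, the algorithm dissipates the variance of every function at least a constant times as fast as the diffusion. It inherits geometric ergodicity, and also exponential decay of relative entropy. The constant is universal for semiconvex potentials with $\Delta H\le A+|\nabla H|^2/16$, under an explicit bound on the time-step. The algorithm is geometrically ergodic for every polynomial potential of superlinear growth. In contrast, if $k\ge2$, no reversible algorithm using boundedly many evaluations of $H$ and its derivatives per step inherits geometric ergodicity for all such polynomials, unless it jumps from the tails almost directly to the centre.

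*Keywords:* geometric ergodicity; implicit schemes; Langevin diffusions; logarithmic Sobolev inequality; Markov chain Monte Carlo; spectral gap

## 1. Introduction

The subject of this paper is the use of discrete-time approximations to the diffusion

$$\mathrm dX(t)=-\nabla H(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t)\tag{1}$$

as proposals in a Metropolis–Hastings algorithm with target density $\pi\propto e^{-H}$ on $\mathbb R^k$. Throughout, $H$ is twice continuously differentiable and bounded below, and $e^{-H}$ is integrable.

The purpose of such proposals is to pass the fast convergence of the diffusion on to the algorithm. Roberts and Tweedie (1996a) found that the Euler scheme fails to do so when $\pi$ has light tails. Hansen (2003, Section 6) recorded the hope that a better discretization would carry geometric ergodicity through the Metropolis step, and observed that local linearization fails already for $H(x)=x^6$. He concluded against the approach, while pointing to implicit schemes as the more stable approximations. Later work is discussed in Section 6.

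We will show that the hope is justified for a simple scheme: toss a fair coin between a backward Euler step and a truncated forward Euler step. Our main assumption is that

$$\text{for every }\delta>0\text{ there is a }C_\delta\text{ with }\quad\Delta H\le C_\delta\exp(\delta|\nabla H|^2).\tag{2}$$

This is a one-sided regularity condition. It involves no convexity, drift function or restriction on the growth of $H$. It is much weaker than

$$\Delta H\le A+B|\nabla H|^2\quad\text{for some }A,B\ge0,\tag{3}$$

which in turn holds under the criterion for geometric ergodicity of the diffusion in Roberts and Tweedie (1996a, Theorem 2.3).

Our general result is Theorem 4.2. Under (2), and for every time-step $h$, one step of the algorithm is at least a constant times as effective as running the diffusion exactly for time $h$. This holds for the variance of each function and for the contraction rate of relative entropy. Example 4.8 shows that 'every $\delta$' in (2) cannot be replaced by 'some $\delta$'. There are three complements.

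- The algorithm is geometrically ergodic for all $h$ and all polynomials with $H(x)/|x|\to\infty$ (Corollary 4.6).
- The general constant is exponentially small in $k$. It can be replaced by a universal one if $\nabla^2H\ge-KI$, if (3) holds with $B=1/16$, and if $16h(A+kK)\le1$ (Theorem 4.9).
- If (3) holds and the diffusion has discrete spectrum, the geometric rate per unit time converges to that of the diffusion as $h\to0$ (Theorem 4.11).

The backward step requires a minimization, which is a strongly convex problem if $\nabla^2H\ge-KI$ and $hK<1$. Theorem 5.2 shows that some operation of this kind is needed when $k\ge2$. Fix $0<\gamma<1$ and a reversible algorithm making boundedly many evaluations per step. Then there is a superlinear polynomial potential, with a geometrically ergodic diffusion, for which the algorithm is not geometrically ergodic unless it jumps from beyond radius $R$ to within radius $R^\gamma$ with probability bounded away from zero.

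## 2. Langevin diffusions and the mixed Euler scheme

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\pi)$, $D(\cdot\,|\,\cdot)$ for relative entropy, and $\mathbb B_R$ for the closed ball of radius $R$ about 0.

The diffusion (1) is non-explosive and reversible. Its semigroup is $T_t=e^{-t\mathcal L}$, where $\mathcal Lf=-\Delta f+\langle\nabla H,\nabla f\rangle$. The associated form is $\|\nabla f\|^2$. The space $C_c^\infty$ is a core for the form, and the form domain contains all bounded Lipschitz functions; see Bakry *et al.* (2014). Let $\lambda,\rho\ge0$ be the largest constants such that, for all $f$ in this domain,

$$\lambda\operatorname{Var}_\pi(f)\le\|\nabla f\|^2,\qquad\rho\operatorname{Ent}_\pi(f^2)\le2\|\nabla f\|^2.$$

The diffusion is geometrically ergodic if and only if $\lambda>0$ (see the Appendix). Also, $\rho$ is the best constant in $D(\mu T_t|\pi)\le e^{-2\rho t}D(\mu|\pi)$.

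Fix $h>0$, let $w\sim N(0,2hI)$, and let $\varphi$ be the density of $w$. The truncated forward step from $x$ is $x-\tau(x)+w$, where

$$\tau(x)=\frac{h\nabla H(x)}{\max(1,\sqrt h\,|\nabla H(x)|)}.$$

Its density is $q_0(x,y)=\varphi(y-x+\tau(x))$.

For $z\in\mathbb R^k$, let $p(z)$ be a global minimizer, chosen in a Borel way, of

$$y\mapsto H(y)+\frac{|y-z|^2}{2h}.\tag{4}$$

The backward step from $x$ is $y=p(x+w)$. It solves the backward Euler equation $y=x-h\nabla H(y)+w$.

The backward step has an explicit density even when this equation has several solutions. Put

$$G(y)=y+h\nabla H(y),\qquad J(y)=\det(I+h\nabla^2H(y)),\qquad\Gamma=\{y:p(G(y))=y\}.$$

Since $G(p(z))=z$, the map $G$ is a bijection from the Borel set $\Gamma$ onto $\mathbb R^k$, with inverse $p$. On $\Gamma$ the matrix $I+h\nabla^2H$ is positive semidefinite. By the area formula, the density is

$$q_1(x,y)=\varphi(G(y)-x)\,J(y)\,1_\Gamma(y).$$

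**Definition 2.1.** *The mixed Euler scheme has transition density $q=\frac12(q_0+q_1)$. We denote by $P_h$ the Metropolis–Hastings kernel with this proposal:*

$$P_h(x,\mathrm dy)=a(x,y)\,\mathrm dy+r(x)\delta_x(\mathrm dy),\qquad a(x,y)=\min\{q(x,y),\,e^{H(x)-H(y)}q(y,x)\},$$

*where $r(x)$ is the rejection probability. The norm of $P_h$ on the mean-zero functions in $L^2(\pi)$ is denoted by $\beta_h$.*

The kernel $P_h$ is reversible. Since $q\ge q_0/2$, the function $a$ is bounded away from zero on compact sets. Hence $P_h$ is irreducible and aperiodic, and it is geometrically ergodic if and only if $\beta_h<1$.

It matters that the acceptance probability uses the density of the mixture. The backward step finds a point of low potential, and the forward step supplies the probability of the reverse move.

## 3. Markov kernels that dominate the diffusion

We first make precise what it means for a kernel to inherit the convergence of the diffusion.

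**Definition 3.1.** *A $\pi$-reversible Markov kernel $P$ dominates the diffusion at time-step $h$, with constant $c>0$, if for all $f\in L^2(\pi)$ and all probability measures $\mu$,*

$$\|f\|^2-\|Pf\|^2\ge c\,\big(\|f\|^2-\|T_hf\|^2\big),\tag{5}$$

$$D(\mu P|\pi)\le\big(1-c(1-e^{-2\rho h})\big)\,D(\mu|\pi).\tag{6}$$

The following criterion replaces the usual drift condition. The minorizing kernel $M$ need not preserve $\pi$.

**Theorem 3.2.** *Let $P$ be $\pi$-reversible and let $0<\varepsilon,\vartheta<1$. Suppose that $P(x,\cdot)\ge\varepsilon M(x,\cdot)$ for all $x$, where $M$ is a Markov kernel with*

$$D\big(M(x,\cdot)\,|\,M(x',\cdot)\big)\le\frac{|x-x'|^2}{2\vartheta h}\quad\text{for all }x,x'.\tag{7}$$

*Then $P$ dominates the diffusion at time-step $h$ with constant $\varepsilon\vartheta/4$.*

*Proof.* Put $s=\vartheta h$. Since $e^{-2t}\ge(1-t)/(1+t)$ for $t\ge0$, we have

$$\frac{st}{1+st}\ge\vartheta\frac{ht}{1+ht}\ge\frac\vartheta2(1-e^{-2ht}),\qquad t\ge0.\tag{8}$$

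It suffices to prove (5) for bounded $f$. The measures $N_x=MP(x,\cdot)$ also satisfy (7), by data processing. So $F(x)=N_x(f)$ is Lipschitz, by Pinsker's inequality. Let $\sigma^2(x)$ be the variance of $f$ under $N_x$. The variational formula (A1) gives, as $t\to0$,

$$t\big(F(x')-F(x)\big)\le\frac{|x'-x|^2}{2s}+\log N_x\big(e^{t(f-F(x))}\big)=\frac{|x'-x|^2}{2s}+\frac{t^2}2\sigma^2(x)+O(t^3).$$

At a point where $F$ is differentiable, take $x'=x+ts\nabla F(x)$ and let $t\to0$. This yields $s|\nabla F(x)|^2\le\sigma^2(x)$.

Since $P^2(x,\cdot)\ge\varepsilon N_x$, it follows that

$$\begin{aligned}\|f\|^2-\|Pf\|^2&=\frac12\iint(f(y)-f(x))^2\,P^2(x,\mathrm dy)\,\pi(\mathrm dx)\\&\ge\frac\varepsilon2\int\big((f-F)^2+\sigma^2\big)\,\mathrm d\pi\ \ge\ \frac\varepsilon2\big(\|f-F\|^2+s\|\nabla F\|^2\big).\end{aligned}$$

By the spectral theorem, the infimum of the last bracket over all $F$ in the form domain is $(f,\,s\mathcal L(I+s\mathcal L)^{-1}f)$. Now (8) gives (5).

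For (6) we may assume that $\rho>0$. Let $f$ be bounded. By (A1) and (7),

$$Mf(x)\le\inf_{x'}\Big\{\log Me^f(x')+\frac{|x-x'|^2}{2s}\Big\}.$$

Theorem A.2 therefore gives $\log\pi(e^{(1+\rho s)Mf})\le(1+\rho s)\log\pi M(e^f)$. Applying (A1) to the function $(1+\rho s)Mf$, we obtain

$$\mu M(f)-\log\pi M(e^f)\le\frac{D(\mu|\pi)}{1+\rho s}.$$

The supremum of the left-hand side over $f$ is $D(\mu M|\pi M)$. Write $P=\varepsilon M+(1-\varepsilon)M'$ with $M'$ a Markov kernel. Joint convexity and data processing give

$$D(\mu P|\pi P)\le\varepsilon D(\mu M|\pi M)+(1-\varepsilon)D(\mu|\pi)\le\Big(1-\frac{\varepsilon\rho s}{1+\rho s}\Big)D(\mu|\pi),$$

and (6) follows from (8). □

## 4. Geometric ergodicity of the adjusted scheme

For $x,z\in\mathbb R^k$ we use the notation

$$y=p(z),\qquad u=\frac{z-x}{\sqrt h},\qquad g=\frac{z-y}{\sqrt h}=\sqrt h\,\nabla H(y),\qquad\theta=\frac1{\max(1,|g|)}.$$

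Pair the backward move from $x$ to $y$ with the forward move from $y$ to $x$, and let

$$\Lambda(x,z)=\log\frac{\pi(y)q_0(y,x)}{\pi(x)q_1(x,y)}\in\ ]-\infty,\infty].$$

Since $x-y+\tau(y)=\sqrt h\,((1+\theta)g-u)$, we have

$$\Lambda=H(x)-H(y)+\frac{1+\theta}2\langle g,u\rangle-\frac{(1+\theta)^2}4|g|^2-\log J(y).\tag{9}$$

Moreover $a(x,y)\ge\frac12q_1(x,y)\min(1,e^\Lambda)$. Hence, for every Borel set $E$,

$$P_h(x,E)\ge\int_Ea(x,y)\,\mathrm dy\ge\frac12\int1_E(p(z))\min\big(1,e^{\Lambda(x,z)}\big)\,\varphi(z-x)\,\mathrm dz.\tag{10}$$

The next lemma is the central estimate. For bounded noise, the backward move lowers $H$ by at least about $|g|^2/2$, while reversing it costs only about $|g|^2/4$. The difference pays for the Jacobian.

**Lemma 4.1.** *For all $x$ and $z$,*

$$\Lambda(x,z)\ge\frac{|g|^2}8-k\log\Big(1+\frac hk(\Delta H(y))_+\Big)-\frac74|u|^2-\frac32.$$

*Proof.* Comparing the values of (4) at $y$ and $x$ gives $H(x)-H(y)\ge\frac12(|g|^2-|u|^2)$. Also $(1+\theta)|g|\le|g|+1$. So (9) yields

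$$\begin{aligned}\Lambda+\log J(y)&\ge\frac{|g|^2}4-\frac{|g|(|u|+1)}2-\frac{|u|^2+|u|}2-\frac14\\&\ge\frac{|g|^2}8-|u|^2-\frac32|u|-\frac34\ \ge\ \frac{|g|^2}8-\frac74|u|^2-\frac32.\end{aligned}$$

Here we used $\frac12|g|(|u|+1)\le\frac18|g|^2+\frac12(|u|+1)^2$ and $2|u|\le|u|^2+1$. The eigenvalues of $I+h\nabla^2H(y)$ are non-negative, so the arithmetic–geometric mean inequality gives $J(y)\le(1+h\Delta H(y)/k)^k$. □

Define

$$\kappa(h)=\sup_y\Big(k\log\Big(1+\frac hk(\Delta H(y))_+\Big)-\frac h8|\nabla H(y)|^2\Big)_+.$$

**Theorem 4.2.** *If $\kappa(h)<\infty$, then $P_h$ dominates the diffusion at time-step $h$ with constant*

$$c=\frac{3^{-k}e^{-\kappa(h)}}{144}.$$

*Under (2) we have $\kappa(h)<\infty$ for every $h>0$. Under (3) we have $\kappa(h)\le hA+k\log(1+8B)$, so that $c$ stays bounded away from zero as $h\to0$.*

*Proof.* By Lemma 4.1, $\min(1,e^\Lambda)\ge\exp(-\kappa(h)-\frac32-\frac74|u|^2)$. As a function of $z$, the product $e^{-7|u|^2/4}\varphi(z-x)$ is $8^{-k/2}$ times the density of $N(x,\frac h4I)$. Let $M(x,\cdot)$ be the image of $N(x,\frac h4I)$ under $p$. Since $\frac12e^{-3/2}>\frac19$, inequality (10) gives

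$$P_h(x,\cdot)\ge\varepsilon M(x,\cdot),\qquad\varepsilon=3^{-k-2}e^{-\kappa(h)}.$$

The map $p$ does not depend on $x$, so data processing gives (7) with $\vartheta=\frac14$. Theorem 3.2 now applies.

Under (2), finiteness of $\kappa(h)$ follows by taking $\delta=h/(8k)$. Under (3), put $t=h|\nabla H(y)|^2$ and use

$$1+\frac{hA+Bt}k\le\Big(1+\frac{hA}k\Big)(1+8B)\Big(1+\frac t{8k}\Big)\le(1+8B)\exp\Big(\frac{hA}k+\frac t{8k}\Big).\qquad□$$

**Corollary 4.3.** *Assume (2), and let $h>0$.*

(i) *We have $1-\beta_h^2\ge c(1-e^{-2\lambda h})$. If the diffusion is geometrically ergodic, then so is $P_h$, from every starting point.*

(ii) *Whether or not $\lambda>0$, the asymptotic variance of the stationary ergodic averages of any $f\in L^2(\pi)$ under $P_h$ is at most $4/c$ times that under $T_h$.*

*Proof.* The bound on $\beta_h$ is immediate from (5). For the statement about starting points, fix $x$. The preceding proof shows that $r(x)\le1-\varepsilon$. Furthermore $a(x,y)/\pi(y)\le q(y,x)/\pi(x)$, which is bounded in $y$. So the first accepted state has a bounded density with respect to $\pi$. Conditioning on the time of the first acceptance gives

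$$\|P_h^n(x,\cdot)-\pi\|_{tv}\le2(1-\varepsilon)^n+C(x)\sum_{j=0}^{n-1}(1-\varepsilon)^j\beta_h^{n-1-j}.$$

For (ii), note that $I-P_h\ge\frac12(I-P_h^2)\ge\frac c2(I-T_h)$. The asymptotic variance of a mean-zero $f$ under a reversible kernel $P$ is $2(f,(I-P)^{-1}f)-\|f\|^2$, possibly infinite. For $P=T_h$ it is at least $\|f\|^2$, because $T_h\ge0$. Since inversion reverses the order of positive operators, the claim follows. □

**Remark 4.4.** Property (6) is out of reach for algorithms whose expected step length is bounded, such as random walk Metropolis or the truncated Euler proposal alone. Indeed, let $\pi=N(0,I)$ and $\mu=N(x,I)$, so that $D(\mu|\pi)=|x|^2/2$. One step changes the mean by $O(1)$, and so leaves a relative entropy of at least $|x|^2/2-O(|x|)$.

### 4.1. Polynomial potentials

When the gradient tends to infinity, no information about the diffusion is needed.

**Theorem 4.5.** *If (2) holds and $|\nabla H(x)|\to\infty$ as $|x|\to\infty$, then $P_h$ is geometrically ergodic for every $h>0$.*

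*Proof.* Choose $U$ such that $|w|\le U\sqrt h$ with probability at least $\frac12$, and consider $z$ with $|u|\le U$. If $g$ stays bounded, then so does $y$, and hence so does $x=y+\sqrt h(g-u)$. Thus $|g|\to\infty$ uniformly as $|x|\to\infty$. By Lemma 4.1 and (2) with $\delta=h/(16k)$, there is an $R$ such that $\Lambda\ge\log8$ whenever $|x|>R$ and $|u|\le U$.

On the corresponding set of pairs $(x,y)$ we have

$$q_1(x,y)\le2a(x,y),\qquad\pi(x)q_1(x,y)\le\tfrac18\pi(y)q_0(y,x).$$

Integrate $f(x)^2\le2(f(x)\pm f(y))^2+2f(y)^2$ against $\pi(x)q_1(x,y)$ over this set. This gives

$$\frac12\int_{|x|>R}f^2\,\mathrm d\pi\le8\,(f,(I\pm P_h)f)+\frac14\|f\|^2,$$

and therefore

$$\|f\|^2\le32\,(f,(I\pm P_h)f)+2\int_{\mathbb B_R}f^2\,\mathrm d\pi.\tag{11}$$

On $\mathbb B_R\times\mathbb B_R$ we have $a(x,y)\ge\eta\pi(y)$ for some $\eta>0$, so

$$(f,(I\pm P_h)f)\ge\eta\Big(\pi(\mathbb B_R)\int_{\mathbb B_R}f^2\,\mathrm d\pi\pm\Big(\int_{\mathbb B_R}f\,\mathrm d\pi\Big)^2\Big).$$

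With the plus sign, (11) gives $\|f\|^2\le C(f,(I+P_h)f)$. With the minus sign, first subtract from $f$ its $\pi$-average over $\mathbb B_R$. Then (11) gives $\operatorname{Var}_\pi(f)\le C(f,(I-P_h)f)$. Hence $\beta_h<1$. □

**Corollary 4.6.** *Let $H$ be a polynomial with $H(x)/|x|\to\infty$ as $|x|\to\infty$. Then, for every $h>0$, the kernel $P_h$ is geometrically ergodic and dominates the diffusion.*

*Proof.* By semialgebraic choice, there is a semialgebraic curve $\zeta(t)$ minimizing $|\nabla H|$ on the sphere of radius $t$. Its coordinates have convergent Puiseux expansions at infinity (Bochnak *et al.* 1998). Since $|\zeta(t)|=t$, the derivative $\zeta'(t)$ is bounded for large $t$. Also $H(\zeta(t))\sim bt^\alpha$ with $b>0$ and $\alpha>1$, and this expansion may be differentiated. Hence $|\nabla H(x)|\ge b'|x|^{\alpha-1}$ for some $b'>0$ and all large $x$.

So $|\nabla H|\to\infty$, and $\Delta H$ is bounded by a polynomial in $|\nabla H|$. Theorems 4.2 and 4.5 apply. □

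The corollary covers $x^6$, and the potential $x_1^4+x_2^4-x_1^2x_2^2$ on which local linearization behaves badly (Hansen 2003, Example 4.11). It also covers $x_1^2+x_1^2x_2^2+x_2^2$, for which random walk Metropolis is not geometrically ergodic (Roberts and Tweedie 1996b; Jarner and Hansen 2000).

**Remark 4.7.** Theorem 4.5 does not require global minimization. Let $p(x,z)$ be any Borel choice of a local minimizer of (4) at which the value of (4) is no larger than at $x$. The formula for $q_1$ holds with $\Gamma$ replaced by $\{y:p(x,G(y))=y\}$, and the proofs of Lemma 4.1 and Theorem 4.5 are unchanged.

**Example 4.8.** The exponent in (2) is sharp for this scheme. On $\mathbb R^2$, let

$$H(x)=x_1^2+e^{x_1^2}x_2^2.$$

Then $\langle x,\nabla H\rangle\ge2|x|^2$, so $\lambda>0$ by Lemma A.3 with $v(x)=x$. Also $\Delta H\le Ce^{2|x|^2}\le Ce^{|\nabla H|^2/2}$. We show that $P_h$ is not geometrically ergodic for $h<1/200$.

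Take $x=(t,x_2)$ with $1\le e^{t^2}x_2^2\le2$, and let $t\to\infty$. Comparing the values of (4) at $y$ and $x$ shows that the backward proposal satisfies $|y-x|\le\sqrt{2h(t^2+2)}+2|w|$. So both proposals lie in $E=\{y:|y-x|\le t/10\}$ with probability tending to 1.

For $y\in E$, the density $q(y,x)$ is bounded uniformly in $t$, because $|G(x)|\ge2he^{t^2/2}$ while $|J(x)|\le e^{Ct^2}$. Therefore

$$\int_Ea(x,y)\,\mathrm dy\le C\int_Ee^{H(x)-H(y)}\,\mathrm dy\le C'e^{t^2}\int_{9t/10}^\infty e^{-3y_1^2/2}\,\mathrm dy_1\to0.$$

Thus the rejection probability has essential supremum 1, which rules out geometric ergodicity (Roberts and Tweedie 1996b, Section 5).

### 4.2. A constant that does not depend on the dimension

For semiconvex potentials, Lemma 4.1 can be replaced by an estimate that loses nothing with the dimension.

**Theorem 4.9.** *There is a universal constant $c_0>0$ with the following property. If $A,K\ge0$ and*

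$$\nabla^2H\ge-KI,\qquad\Delta H\le A+\tfrac1{16}|\nabla H|^2,\qquad16h(A+kK)\le1,$$

*then $P_h$ dominates the diffusion at time-step $h$ with constant $c_0$.*

*Proof.* Replacing $H(x)$ by $H(\sqrt hx)$, we may assume that $h=1$ and $A+kK\le\frac1{16}$. Then $G$ is a $C^1$ diffeomorphism, and $g=z-p(z)$ is a $C^1$ function of $z$.

Let $\ell_i\ge-K$ be the eigenvalues of $\nabla^2H(y)$. The symmetric matrix $\nabla g$ has eigenvalues $\mu_i=\ell_i/(1+\ell_i)$, and $-2K\le\mu_i\le\min(1,\ell_i)$. Hence

$$\max\Big(\log J(y),\ \sum_i\mu_i\Big)\le\Delta H(y)\le A+\frac{|g|^2}{16}.\tag{12}$$

*Step 1: the acceptance probability.* Since $x-y=g-u$, semiconvexity gives

$$H(x)-H(y)\ge|g|^2-\langle g,u\rangle-K|g|^2-K|u|^2.$$

Insert this and (12) into (9), and use $\frac14(|g|+1)^2\le\frac38|g|^2+\frac34$. We obtain

$$\Lambda\ge\tfrac12|g|^2-\tfrac12\langle g,u\rangle_+-K|u|^2-A-\tfrac34.$$

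Put

$$b=\sqrt{1+|g|^2},\qquad n=\frac gb,\qquad t=\Big(\langle n,u\rangle-\frac{|g|^2}{2b}\Big)_+.$$

Then $\langle g,u\rangle_+\le\frac12|g|^2+bt\le|g|^2+\frac12+\frac12t^2$, so

$$\Lambda\ge-\tfrac14t^2-K|u|^2-2.\tag{13}$$

*Step 2: the size of $t$.* We have $\nabla n=b^{-1}(I-nn^{\mathrm T})\nabla g$. By (12),

$$\|\nabla n\|_{HS}^2\le\frac{\sum_i|\mu_i|}{b^2}\le\frac{\sum_i\mu_i+4kK}{b^2}\le\frac14,\qquad\operatorname{div}n\le\frac{\sum_i\mu_i+2K}b\le\frac18+\frac{|g|^2}{16b}.$$

Consequently $t\le|\langle n,u\rangle-2\operatorname{div}n|+\frac14$. Fix $x$ and let $u\sim N(0,2I)$. Inequality (A2) gives $\mathrm Et^2\le(\sqrt3+\frac14)^2\le4$. By Jensen's inequality,

$$Z(x):=\mathrm E\exp\big(-\tfrac14t^2-K|u|^2\big)\ge e^{-1-2kK}\ge e^{-2}.$$

Let $\nu_x$ be the probability measure with density proportional to $e^{-\Psi(x,z)}$, where

$$\Psi(x,z)=\big(\tfrac14+K\big)|z-x|^2+\tfrac14t^2,$$

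and let $M(x,\cdot)$ be its image under $p$. By (10) and (13), $P_h\ge\frac12e^{-4}M$.

*Step 3: verification of (7).* For fixed $z$, the function $t$ is the positive part of an affine function of $x$ with gradient $-n$. So $\Psi(\cdot,z)$ is convex, and its gradient

$$\nabla_x\Psi=-\big(\tfrac12+2K\big)u-\tfrac12tn$$

is 2-Lipschitz in $x$. Write $x'=x+sv$ with $|v|=1$, and put $S=\langle\nabla_x\Psi(x,z),v\rangle$. Then $Y=\Psi(x',z)-\Psi(x,z)$ lies between $sS$ and $sS+s^2$. Hence

$$D(\nu_x|\nu_{x'})=\nu_x(Y)+\log\nu_x(e^{-Y})\le s^2+\log\nu_x\big(e^{-s(S-\nu_x(S))}\big).$$

Since $S^2\le\langle u,v\rangle^2+\frac12t^2$, we have

$$\nu_x\big(e^{S^2/8}\big)\le Z(x)^{-1}\,\mathrm Ee^{\langle u,v\rangle^2/8}\le\sqrt2\,e^2<11.$$

By (A3), $D(\nu_x|\nu_{x'})\le Cs^2$ with $C$ universal. Data processing gives (7) with a universal $\vartheta$, and Theorem 3.2 completes the proof. □

**Example 4.10.** Let $H(x)=\sum_ix_i^4+\langle x,Qx\rangle$, where $Q$ is any symmetric matrix of operator norm at most $L$. This includes the lattice $\phi^4$ models. We may take $K=2L$. Since

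$$\Delta H\le12|x|^2+2Lk,\qquad|\nabla H|^2\ge8\sum_ix_i^6-4L^2|x|^2,$$

we may take $A=C(L)k$. With $h$ of order $1/k$, the relative entropy of any initial distribution is therefore halved within $C'(L)(1+k/\rho)$ steps.

### 4.3. Small time-steps

In the limit $h\to0$, the constant $c$ disappears from the geometric rate.

**Theorem 4.11.** *If (3) holds and $\mathcal L$ has discrete spectrum, then $\beta_h^{1/h}\to e^{-\lambda}$ as $h\to0$.*

*Proof.* We first show that, for $\phi\in C_c^\infty$,

$$h^{-1}(I-P_h)\phi\to\mathcal L\phi\quad\text{in }L^2(\pi).\tag{14}$$

Let $\phi$ be supported in $\mathbb B_{R-1}$, and put $\delta=\sqrt h\log(1/h)$. We have $|p(z)-z|^2\le2h(H(z)-\inf H)$, and $G$ is injective on $\mathbb B_{R+3}$ for small $h$. So for small $h$ the ball $\mathbb B_{R+1}$ is contained in $\Gamma$, and the truncation is inactive on it.

Uniformly in $x\in\mathbb B_R$, a step longer than $\delta$ is proposed with probability $o(h^2)$. For $x,y\in\mathbb B_{R+1}$ with $|y-x|\le\delta$, both $q_0(x,y)$ and $q_1(x,y)$ equal

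$$\varphi(y-x)\,e^{(H(x)-H(y))/2}\big(1+O(\delta^2)\big).$$

It follows that

$$a(x,y)=\varphi(y-x)\big(1-\tfrac12\langle\nabla H(x),y-x\rangle+O(\delta^2)\big).$$

Taylor expansion gives $(I-P_h)\phi=h\mathcal L\phi+O(\delta^3)$ on $\mathbb B_R$. Outside $\mathbb B_R$, Jensen's inequality and reversibility give

$$\int_{\mathbb B_R^c}(P_h\phi)^2\,\mathrm d\pi\le\int\phi(x)^2P_h(x,\mathbb B_R^c)\,\pi(\mathrm dx)=o(h^2).$$

This proves (14). In particular $P_h\to I$ strongly. So the positive operators $\mathcal L_h=(I-P_h^2)/(2h)$ also satisfy $\mathcal L_h\phi\to\mathcal L\phi$.

The spectral gap of $\mathcal L_h$ is $\lambda_h=(1-\beta_h^2)/(2h)$. Testing with $\phi\in C_c^\infty$ shows that $\limsup\lambda_h\le\lambda$.

Conversely, take any sequence $h\to0$ and mean-zero unit vectors $f_h$ with $(f_h,\mathcal L_hf_h)\le\lambda_h+h$. Let $e_j$ be an orthonormal eigenbasis of $\mathcal L$, with eigenvalues $\alpha_j\to\infty$. By Theorem 4.2,

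$$\sum_j\frac{1-e^{-2h\alpha_j}}{2h}\,(f_h,e_j)^2\le C.$$

Hence a subsequence of $f_h$ converges in $L^2(\pi)$ to a mean-zero unit vector $f$. By Fatou's lemma, $f$ is in the form domain. Along this subsequence,

$$(f_h,\mathcal L_hf_h)\ge2(f_h,\mathcal L_h\phi)-(\phi,\mathcal L_h\phi)\to2(\nabla f,\nabla\phi)-\|\nabla\phi\|^2.$$

Letting $\phi\to f$ in the form norm gives $\liminf\lambda_h\ge\|\nabla f\|^2\ge\lambda$ along the subsequence. Thus $\lambda_h\to\lambda$, which is the claim. □

## 5. Explicit algorithms

We now ask whether the implicit step could be replaced by a bounded amount of explicit computation.

**Definition 5.1.** *An explicit algorithm of size $m$ moves from $x$ as follows. It draws a random variable $\omega$, whose law does not depend on $H$ or $x$, and forms points $z_1,\dots,z_{m+1}$. Each $z_j$ is a fixed measurable function of $x$, of $\omega$, and of the partial derivatives of $H$ of orders $0,\dots,m$ at $z_1,\dots,z_{j-1}$. The next state is $z_{m+1}$.*

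Examples are the Metropolis–Hastings algorithms with random walk, Euler, tamed, Barker or local linearization proposals, and Hamiltonian Monte Carlo with a bounded number of leapfrog steps.

For a polynomial $\psi$ and an integer $N\ge1$, put

$$H_\psi(x)=|x|^2+(1+|x|^2)^N\psi(x)^2.$$

**Theorem 5.2.** *Let $k\ge2$, $m\ge1$ and $0<\gamma<1$. There are integers $d$ and $N$ such that, for every explicit algorithm of size $m$, the following holds for Lebesgue-almost every polynomial $\psi$ of degree at most $d$, with $H=H_\psi$.*

(i) *The diffusion is geometrically ergodic, and so is $P_h$ for every $h>0$.*

(ii) *If the algorithm leaves $\pi$ invariant, then its stationary chain satisfies*

$$\Pr\big(R^\gamma<|X_1|\le R\ \big|\ |X_0|>R\big)\to0$$

*as $R\to\infty$ through the integers.*

(iii) *If the algorithm is $\pi$-reversible and geometrically ergodic, then, along the integers,*

$$\liminf_{R\to\infty}\Pr\big(|X_1|\le R^\gamma\ \big|\ |X_0|>R\big)>0.\tag{15}$$

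*Proof.* Choose an odd $d\ge(m+1)^2$. Put

$$n_0=k+d+3,\qquad n_j=n_0+d(n_{j-1}+d+3)\quad(1\le j\le m+1),$$

and choose $N$ with $\gamma N\ge n_{m+1}+2$. Give $\psi$ independent standard normal coefficients in the monomial basis. Almost surely its leading form $\psi_d$ has non-zero discriminant, so that $\nabla\psi_d$ vanishes only at 0.

Let $\Omega_R$ be the event that $|\nabla\psi|\le R^d$ on $\mathbb B_{2R}$. Every $\psi$ belongs to $\Omega_R$ for all large $R$.

*Step 1: proof of (i).* The polynomial $\langle x,\nabla\psi\rangle-d\,\psi$ has degree less than $d$, and $|\nabla\psi|$ is at least a positive multiple of $|x|^{d-1}$ for large $x$. Take a smooth vector field $v$ with

$$v(x)=x-\big(\langle x,\nabla\psi\rangle-d\,\psi\big)\frac{\nabla\psi}{|\nabla\psi|^2}\quad\text{for large }x.$$

Then $v-x$ and $\operatorname{div}v$ are bounded. For large $x$ we have $\langle v,\nabla\psi\rangle=d\,\psi$, and hence $\langle v,\nabla H_\psi\rangle\ge|x|^2$. Lemma A.3 gives $\lambda>0$, and Corollary 4.6 applies to $P_h$.

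*Step 2: the mass of the tail.* Choose a unit vector $e$ with $\psi_d(e)>0$. Since $d$ is odd, on every large sphere $\psi$ is positive on a cap of fixed angle about the direction $e$, and negative on the opposite cap. So every meridian joining the two caps contains a zero of $\psi$.

Consider the spheres with radii in $]R,R+1/R]$. On the meridian arc of length $R^{-N-d}$ centred at such a zero we have $|\psi|\le R^{-N}$, and hence $H_\psi\le R^2+C$. Integration in polar coordinates gives, for large $R$,

$$\int_{|x|>R}e^{-H_\psi}\,\mathrm dx\ge c_\psi R^{-N-d-1}e^{-R^2},\qquad c_\psi>0.\tag{16}$$

*Step 3: the algorithm cannot locate the zero set of $\psi$.* Let $R$ be large, and put

$$R_j=R+\Big(1-\frac j{m+1}\Big)R^{-n_0},\qquad\delta_j=R^{-n_{j-1}-d-1}.$$

Start the algorithm at a fixed point $z_0=x$ with $|x|>R_0$, and define the events

$$E_j=\{|z_j|\le R_j,\ |\psi(z_j)|\le R^{-n_j}\},\qquad0\le j\le m+1.$$

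The event $E_0$ is empty. On $\Omega_R\cap E_{m+1}$, let $j\ge1$ be the first index for which $E_j$ occurs. We claim that $|z_j-z_i|\ge\delta_j$ for all $i<j$. Otherwise

$$|z_i|\le R_j+\delta_j\le R_i,\qquad|\psi(z_i)|\le R^{-n_j}+R^d\delta_j\le R^{-n_i},$$

so that $E_i$ would occur.

Let $\mathcal F_j$ be generated by $\omega$ and the derivatives of $\psi$ of orders $0,\dots,m$ at $z_0,\dots,z_{j-1}$. These determine the corresponding derivatives of $H_\psi$, so $z_j$ is $\mathcal F_j$-measurable. Each observation is a linear functional of $\psi$, chosen on the basis of $\omega$ and earlier observations. By successive conditioning, the centred conditional law of $\psi$ given $\mathcal F_j$ is standard Gaussian on the space $\mathcal N_j$ of polynomials for which all these derivatives vanish.

Suppose that $|z_j|\le R_j$ and that $|z_j-z_i|\ge\delta_j$ for all $i<j$. The polynomial

$$\chi(\zeta)=\prod_{i<j}\Big(1+\frac{\langle\zeta-z_j,\,z_j-z_i\rangle}{|z_j-z_i|^2}\Big)^{m+1}$$

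has degree at most $d$, belongs to $\mathcal N_j$, and satisfies $\chi(z_j)=1$. The absolute values of the coefficients of each affine factor sum to at most $R^2/\delta_j$. So the coefficient vector of $\chi$ has Euclidean norm at most $(R^2/\delta_j)^d=R^{n_j-n_0}$.

The conditional standard deviation of $\psi(z_j)$ is therefore at least $R^{n_0-n_j}$, and the conditional probability of $E_j$ is at most $R^{-n_0}$. Since $H_\psi(x)$ is $\mathcal F_1$-measurable, summing over $j$ gives

$$\mathrm E\big[e^{-H_\psi(x)}1_{\Omega_R\cap E_{m+1}}\big]\le(m+1)R^{-n_0}\,\mathrm Ee^{-H_\psi(x)}.\tag{17}$$

*Step 4: proof of (ii) and (iii).* Let $K_\psi$ be the kernel of the algorithm, and put

$$V_R=\{y\in\mathbb B_R:|\psi(y)|\le R^{-n_{m+1}}\},\qquad\Phi_R=\int_{|x|>R}e^{-H_\psi(x)}K_\psi(x,V_R)\,\mathrm dx.$$

The variable $\psi(x)$ is centred Gaussian with variance at least 1. So $\mathrm Ee^{-H_\psi(x)}\le R^{-N}e^{-|x|^2}$ for $|x|>R$. Use this bound alone on the shell $R<|x|\le R_0$, and together with (17) beyond it. We obtain

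$$\mathrm E[\Phi_R1_{\Omega_R}]\le CR^{k-1-n_0-N}e^{-R^2}=CR^{-N-d-4}e^{-R^2}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Phi_R\le R^{-N-d-2}e^{-R^2}$ for all large integers $R$. This is negligible compared with (16).

The remaining points $y$ with $R^\gamma<|y|\le R$ lie outside $V_R$. They satisfy $H_\psi(y)\ge|y|^2+R^4$, by the choice of $N$. By invariance, $X_1$ is such a point with probability $O(e^{-R^4})$. This proves (ii).

A reversible geometrically ergodic kernel has a spectral gap. Testing with the indicator of $\mathbb B_R$ shows that $\Pr(|X_1|\le R\mid|X_0|>R)$ is then bounded away from zero. So (iii) follows from (ii). □

**Remark 5.3.** The alternative (15) cannot be removed. Since $H_\psi\ge|x|^2$, the independence sampler with a standard Gaussian proposal is uniformly ergodic (Mengersen and Tweedie 1996). But a chain satisfying (15) does not resemble the diffusion. For $h<1/16$, the probability in (15) tends to zero for both $T_h$ and $P_h$.

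For $T_h$ this follows from (16) and the bound $(1_E,T_h1_F)\le\exp(-\operatorname{dist}(E,F)^2/4h)$ of Davies (1992). For $P_h$, comparing the values of (4) at $p(z)$ and 0 gives $|p(z)|\le2|z|+C$. A proposal from $\mathbb B_{R^\gamma}$ to $\mathbb B_R^c$ thus requires $|w|\ge(\frac12-o(1))R$, which has probability $\exp(-(1+o(1))R^2/16h)$. Reversibility and (16) complete the argument.

## 6. Relation to other Metropolis–Hastings algorithms

Truncated proposals go back to Roberts and Tweedie (1996a). They, and the Barker proposal, are geometrically ergodic under tail conditions of the kind used for random walk Metropolis (Atchadé 2006; Livingstone and Zanella 2022). Andrieu *et al.* (2024) obtain explicit spectral gaps for random walk Metropolis from isoperimetry and smoothness, and Power (2026) treats steep potentials whose curvature is controlled by the force. Kim and Rao (2026) study inheritance of a spectral gap from a reversible proposal.

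For the Euler proposal, Bou-Rabee and Hairer (2013) prove geometric convergence up to a remainder which is exponentially small in a power of $1/h$ but does not decay in time. Their assumptions imply (3), and they imply discrete spectrum by Lemma A.3 with $v=\nabla H$. Under those assumptions $P_h$ has no such remainder, and its rate tends to that of the diffusion.

Ergodicity of unadjusted implicit schemes was established by Mattingly *et al.* (2002). The density of an implicit step with a unique solution appears in Hodgkinson *et al.* (2021), and proximal proposals appear in Pereyra (2016). Casella *et al.* (2011) prove geometric ergodicity of an adjusted partially implicit scheme for one-dimensional light tails. Dobson *et al.* (2026) treat the adjusted implicit midpoint rule, which needs no determinant. In the light-tailed case they assume a convex potential with a radially symmetric leading term.

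The proximal sampler of Lee *et al.* (2021) inherits both Poincaré and logarithmic Sobolev rates (Chen *et al.* 2022). Each of its steps requires an exact sample from a density proportional to $\exp(-H(y)-|y-z|^2/2h)$, whereas $P_h$ uses only the mode of such densities.

The entropy part of Theorem 3.2 is a variant of the contraction estimate for Gaussian smoothing used by Chen *et al.* (2022). Transferring a Poincaré inequality to a Markov chain through a smoothed function is also the method of the preprint arXiv:2612.42881. What makes these ideas applicable here is the minorization obtained by pairing backward with forward steps.

The idea behind Theorem 5.2, that boundedly many evaluations locate a zero only to bounded order, comes from the theory of root-finding (Kung and Traub 1974). The slowness of random walk Metropolis on thin ridges is analysed by Beskos *et al.* (2018).

## 7. Concluding remarks

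Under the one-sided condition (2), a discretization of the Langevin diffusion passes geometric ergodicity and entropy decay on to the Metropolis–Hastings algorithm, at every time-step. High-order accuracy plays no part in this. What is needed is a move that lowers the potential and a reverse move that is not too unlikely. Theorem 5.2 shows that even for polynomials the first of these cannot always be found with boundedly many evaluations, short of jumping towards the centre.

Our bounds count steps and not arithmetic operations. Each step involves determinants and minimizations of (4), including those needed to test membership of $\Gamma$. Without semiconvexity, global minimization may be hard, and for local minimizers we have only the qualitative result of Remark 4.7. Finally, the time-steps allowed in Theorem 4.9 are typically of order $1/k$, and we do not claim that this is optimal.

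## Appendix: Spectral gaps and entropy

A kernel $P$ with invariant distribution $\pi$ is called geometrically ergodic if, for some $b<1$, we have $\|P^n(x,\cdot)-\pi\|_{tv}\le C(x)b^n$ with $C(x)<\infty$ for $\pi$-almost all $x$. The diffusion is called geometrically ergodic if $T_1$ is.

**Theorem A.1** (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). *A reversible kernel is geometrically ergodic if and only if its norm on the mean-zero functions in $L^2(\pi)$ is less than 1.*

Relative entropy is jointly convex. It does not increase when the same Markov kernel is applied to both arguments (data processing). It satisfies the Donsker–Varadhan formula

$$D(\mu|\nu)=\sup_{f\text{ bounded}}\{\mu(f)-\log\nu(e^f)\}.\tag{A1}$$

**Theorem A.2** (Bobkov *et al.* 2001, Theorem 2.1). *Let $\rho>0$ be as in Section 2. For bounded measurable $f$ and $s>0$, put $Q_sf(x)=\inf_{x'}\{f(x')+|x-x'|^2/2s\}$. Then*

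$$\log\pi\big(e^{(1+\rho s)Q_sf}\big)\le(1+\rho s)\log\pi(e^f).$$

We use two further standard inequalities. If $u\sim N(0,2I)$ and $n$ is a bounded $C^1$ vector field with bounded derivative, then

$$\mathrm E\big(\langle n(u),u\rangle-2\operatorname{div}n(u)\big)^2\le2\,\mathrm E|n(u)|^2+4\,\mathrm E\|\nabla n(u)\|_{HS}^2\tag{A2}$$

(Nualart 2006, Proposition 1.3.1). There is a universal $C$ such that every random variable $S$ with $\mathrm Ee^{S^2/8}\le11$ satisfies

$$\log\mathrm Ee^{s(S-\mathrm ES)}\le Cs^2,\qquad s\in\mathbb R\tag{A3}$$

(Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8).

The last criterion is also standard.

**Lemma A.3.** *Suppose that $v$ is a $C^1$ vector field and that, for some $\eta>0$,*

$$\langle v,\nabla H\rangle-\operatorname{div}v-\eta|v|^2\to\infty\quad\text{as }|x|\to\infty.$$

*Then $\mathcal L$ has discrete spectrum and $\lambda>0$.*

*Proof.* For $f\in C_c^\infty$, integration by parts gives

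$$\int f^2\big(\langle v,\nabla H\rangle-\operatorname{div}v\big)\,\mathrm d\pi=2\int f\langle v,\nabla f\rangle\,\mathrm d\pi\le\eta\int f^2|v|^2\,\mathrm d\pi+\eta^{-1}\|\nabla f\|^2.$$

So bounded sets in the form domain have uniformly small tails in $L^2(\pi)$. By Rellich's theorem they are relatively compact, and the spectrum is discrete. The kernel of $\mathcal L$ consists of the constants, so $\lambda>0$. □
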